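# Tight Bounds for Configuration Selection on Large Workloads with Stable Cost Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Physical design tools compare database configurations by making expensive optimizer calls. König and Nabar observed that the ranking of queries by cost changes little between configurations, and based their Delta Sampling scheme on this observation. We determine how many calls such stability can save. Suppose that costs lie in $[0,1]$ and that, on every input, a procedure must select with probability $1-\beta$ one of $k$ configurations whose average cost is within $\varepsilon$ of the best. Over sufficiently large workloads with a given bound on rank changes, the optimal worst-case expected number of calls is

$$\Theta\!\left(\Big(\frac1{\varepsilon^2}+\frac k\varepsilon+\frac{kJ^2}{\varepsilon^2}\Big)\ln\frac1\beta\right)$$

for $\varepsilon\le1/128$ and $\beta\le1/10$. Here $J\in[0,1]$ is an explicit integral of that bound, and one procedure attains the rate without knowing $J$. The factor $J^2$ becomes $\eta^{2/3}$ for Spearman correlations of at least $1-\eta$, and $\eta\ln(1/\eta)$ for Kendall correlations of at least $1-\eta$. Up to logarithmic factors, the same rate holds when ties hide the common ranking.

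## 1 Introduction

To choose among $k$ physical designs for a workload of $N$ queries, a tuning tool can ask the optimizer for the cost of any query under any design. Making all $kN$ calls is usually too slow. König and Nabar [7] therefore posed the *configuration selection problem*: find a nearly optimal design, with a prescribed probability, using as few calls as possible.

Their main tool, *Delta Sampling*, evaluates the same sampled queries under all configurations. They motivate it by an empirical property of workloads: a query's position in the cost ranking is about the same under different designs. They use this property to argue that costs have positive covariance, and they give no lower bound.

Covariance captures only part of the property. Two configurations may rank all queries identically while their cost differences have constant variance. Paired sampling then spends order $1/\varepsilon^2$ calls per configuration to reach accuracy $\varepsilon$. We show that order $1/\varepsilon$ calls per configuration suffice in this case, after a shared expense of order $1/\varepsilon^2$. We also determine how the saving decays as the rankings drift apart.

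### 1.1 Our Contributions

Throughout, costs have a known upper bound and are learned only through optimizer calls. Procedures must meet the target probability on *all* inputs, so stability affects only the number of calls. Our results are as follows:

- We give a procedure, *Rank Sampling*, that attains the bound in the abstract for every workload size and is told nothing about the rankings (Section 4).
- We prove a lower bound that matches it within an absolute constant factor on sufficiently large workloads. It holds for every bound on the distribution of rank changes that leaves sufficiently small relative changes unrestricted (Section 5).
- We derive the optimal rates for maximum displacement, Spearman's coefficient and Kendall's coefficient (Section 6).
- We attain the same rate, up to logarithmic factors, when the costs approximately follow a hidden order that no single configuration reveals (Section 7).

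Section 2 discusses earlier work, and Section 3 states the model and the theorems.

## 2 Related Work

Configuration selection is a form of best-arm identification. Without structural assumptions, $\Theta(k\varepsilon^{-2}\ln(1/\beta))$ samples are necessary and sufficient [3, 9]. Paired evaluation is also used to compare learned models [8]. Budget-aware index tuning [16] allocates a fixed number of optimizer calls during the search for a design.

The closest guarantee known to us is due to Saad, Blanchard and Verzelen [14]. For bounded arms, they identify the best arm at a cost, up to logarithms, of

$$\sum_{j\text{ suboptimal}}\ \min_{l\text{ better than }j}\Big(\frac{V_{jl}}{\Delta_{jl}^2}+\frac1{\Delta_{jl}}\Big),\tag{1}$$

where $\Delta_{jl}$ is the gap between two means and $V_{jl}$ is the variance of the paired difference. This expression can be of order $k/\varepsilon^2$ on inputs where our bound is of order $1/\varepsilon^2+k/\varepsilon$ (Section 5.3).

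If the ranking is exact and known, estimating one average amounts to integrating a monotone function. Novak [12] showed that $\Theta(\varepsilon^{-2/3})$ randomized evaluations are then optimal, and [4] gives function-dependent bounds. These methods need monotonicity for correctness. Ranked set sampling [11] is a classical use of cheap rankings to reduce variance. Work on permuted isotonic matrices, such as [13], recovers a hidden order from noisy entries. We know of no earlier characterization of the cost of selection in terms of rank changes.

We use several existing techniques: Neyman allocation [1], the correction of a prediction by weighted residuals as in active inference [17], Median Elimination [3], and change of measure [6]. Section 7 combines multilevel Monte Carlo [5] with the disagreement test of query by committee [15].

## 3 Problem Statement

### 3.1 Notation

The queries are $1,\dots,N$ and the configurations are $C_1,\dots,C_k$. We divide all costs by a known upper bound $B$, obtained for example as in [7, Section 6.1]. This gives a *table* of costs $c_j(i)\in[0,1]$, and a call reveals one entry. Let $\mu_j$ be the average of $c_j$, and let $F_j(s)$ be the fraction of queries with $c_j(i)\le s$.

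The sensitivity $\delta$ and target probability $\alpha$ of [7] correspond to $\varepsilon=\delta/(NB)$ and $\beta=1-\alpha$. We assume $k\ge2$, $0<\varepsilon\le1/128$ and $0<\beta\le1/10$. Samples are uniform and drawn with replacement, and $\Pr_i$ refers to a uniform query. We write $d_\ell=2^{-\ell}$. The implied constants in all bounds on numbers of calls are absolute.

A *ranking* is a bijection from the queries to $\{1/N,2/N,\dots,1\}$. Let $r_j$ rank the queries by $c_j$, with ties broken by query ID. Then

$$c_j(i)>s\iff r_j(i)>F_j(s).\tag{2}$$

For two rankings, put $H_{r,r'}(t)=\Pr_i(|r(i)-r'(i)|>t)$. For a nonincreasing function $H:(0,1]\to[0,1]$, define

$$\varphi_H(t)=\min\Big\{1,\sqrt{H(t)/t}\Big\},\qquad J(H)=\int_0^1\varphi_H(t)\,dt .$$

The function $\varphi_H$ is nonincreasing. The *instability* of a table is $J=\max_{j,l}J(H_{r_j,r_l})$.

A *profile* is a nonincreasing $H:(0,1]\to[0,1]$ that equals 1 on some interval $(0,t_0]$, where $t_0>0$ may be arbitrarily small. A table is *$H$-stable* if $H_{r_j,r_l}\le H$ for all $j,l$. Such a table has $J\le J(H)$.

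Besides the standard Chernoff, Hoeffding and Bernstein bounds, we use the DKW inequality [10]: an empirical distribution function based on $n$ independent samples has uniform error above $x$ with probability at most $2\exp(-2nx^2)$.

### 3.2 Selection under Stable Rankings

**Problem Formulation:** *A procedure is valid if, on every table, it outputs with probability at least $1-\beta$ an index $j$ with $\mu_j<\min_l\mu_l+\varepsilon$. Given a profile $H$, minimize over valid procedures the largest expected number of calls on an $H$-stable table.*

**Theorem 1.** *There is a valid procedure whose expected number of calls, on every table of instability $J$, is*

$$O\big((\varepsilon^{-2}+k\varepsilon^{-1}+kJ^2\varepsilon^{-2})\ln(1/\beta)\big).$$

**Theorem 2.** *For every profile $H$ and all $k,\varepsilon,\beta$ as above, there is an $N_0$ with the following property. If $N\ge N_0$, every valid procedure makes an expected number of*

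$$\Omega\big((\varepsilon^{-2}+k\varepsilon^{-1}+kJ(H)^2\varepsilon^{-2})\ln(1/\beta)\big)$$

*calls on some $H$-stable table.*

## 4 Rank Sampling

In this section we prove Theorem 1. If $N<16/\varepsilon$, we evaluate the whole table, so assume $N\ge16/\varepsilon$.

A *pair* $(i,s)$ consists of a query and a cost level $s\in[0,1]$. For a uniform pair, $\mu_j=\Pr(c_j(i)>s)$. By (2), we can predict this event from the rank of $i$ under $C_1$. The prediction should fail mainly when that rank is close to $F_j(s)$. We therefore stratify pairs by the distance between these two numbers.

### 4.1 Predicting Costs from Ranks

**Preprocessing:** Evaluate $\lceil128\varepsilon^{-2}\ln(4/\beta)\rceil$ sampled queries under $C_1$. Let $u(i)$ be the fraction of them whose rank under $C_1$ is at most that of $i$. One call to $C_1$ determines $u(i)$. Put $D=1/N+\max_i|u(i)-r_1(i)|$. The DKW inequality gives

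$$\Pr(D>\varepsilon/8)\le\beta/2,\qquad \Pr(D>\sqrt\varepsilon)\le\varepsilon.\tag{3}$$

Since $r_1(i)$ is uniform on its grid, for all $x\in[0,1]$ and $d\ge0$ we have

$$|{\Pr}_i(u(i)\le x)-x|\le D,\qquad {\Pr}_i(|u(i)-x|\le d)\le2(d+D).\tag{4}$$

Next, for each $j$, evaluate $m=\lceil1/\varepsilon\rceil$ fresh queries under $C_j$. Let $\bar c_j$ be their mean cost, let $\hat F_j$ be their empirical distribution function, and put $D_j=\sup_s|\hat F_j(s)-F_j(s)|$. Integrating the DKW bound gives $E[D_j^4]\le\varepsilon^2$.

Define the residual and the corrected mean by

$$Y_j(i,s)=\mathbf 1\{c_j(i)>s\}-\mathbf 1\{u(i)>\hat F_j(s)\},\qquad \nu_j=\bar c_j+E_{i,s}[Y_j(i,s)].$$

Because $\bar c_j=\int_0^1(1-\hat F_j(s))\,ds$, inequality (4) yields

$$|\nu_j-\mu_j|=\Big|\int_0^1\Big({\Pr}_i\big(u(i)\le\hat F_j(s)\big)-\hat F_j(s)\Big)ds\Big|\le D.\tag{5}$$

So it suffices to select by the numbers $\nu_j$, which are fixed once preprocessing ends.

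**Stratification:** Fix $j$, and let $L$ be the largest integer with $d_L\ge\sqrt\varepsilon$. For $0\le\ell<L$, stratum $\ell$ contains the pairs with $d_{\ell+1}<|u(i)-\hat F_j(s)|\le d_\ell$. Stratum $L$ contains the rest. If $D\le\sqrt\varepsilon$, then stratum $\ell$ has probability at most $4d_\ell$, by (4). Let $p_\ell$ be the probability that a pair lies in stratum $\ell$ and has $Y_j\ne0$.

**Lemma 3.** *If $D\le\sqrt\varepsilon$, then $\sum_\ell\sqrt{d_\ell p_\ell}\le16(J+\sqrt\varepsilon+D_j)$.*

*Proof.* Put $Z=\sqrt\varepsilon+D_j$ and $H=H_{r_1,r_j}$. Strata with $d_\ell<4Z$ contribute at most $\sum 2d_\ell\le16Z$.

Now let $d_\ell\ge4Z$, which implies $\ell<L$. Suppose that a pair in this stratum has $Y_j\ne0$. By (2), exactly one of $r_j(i)-F_j(s)$ and $u(i)-\hat F_j(s)$ is positive. Hence

$$d_\ell/2<|u(i)-\hat F_j(s)|\le|r_1(i)-r_j(i)|+Z,$$

and so $|r_1(i)-r_j(i)|>d_\ell/4$. It follows that $p_\ell\le\min\{4d_\ell,H(d_\ell/4)\}$, and

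$$\sqrt{d_\ell p_\ell}\le2d_\ell\,\varphi_H(d_\ell/4)\le16\int_{d_\ell/8}^{d_\ell/4}\varphi_H(t)\,dt.$$

These intervals do not overlap, so the terms sum to at most $16J$. ∎

### 4.2 Allocating the Calls

Algorithm 1 uses a pilot sample to bound the unknown $p_\ell$, and then applies Neyman allocation. It reads pairs from a stream that other configurations can share.

```
// Input:  Index j, accuracy γ ≤ ε, a stream of independent uniform pairs
// Output: An estimate of ν_j
Evaluate m fresh pairs, not from the stream, under C_1 and C_j.
for every stratum ℓ do
    X_ℓ := number of these pairs in stratum ℓ with Y_j ≠ 0
    P_ℓ := min{ 4 d_ℓ, (2 X_ℓ + 8(ℓ+3)) / m }
    a_ℓ := sqrt( P_ℓ / (4 d_ℓ) )
G := Σ_ℓ sqrt(d_ℓ P_ℓ);   T := ⌈16 G / γ²⌉
for each of the first T pairs (i,s) of the stream do
    Find its stratum ℓ from c_1(i).
    With probability a_ℓ, call for c_j(i) and record Y_j(i,s) / a_ℓ.
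    Otherwise record 0.
return the preprocessing mean of C_j plus the average of the T records
```

Algorithm 1: Estimating one configuration

We always have $\sqrt\varepsilon\le G\le4$, and hence $T\le17G/\gamma^2$.

**Lemma 4.** *Condition on the preprocessing, and suppose $D\le\sqrt\varepsilon$. Then:*

*(a) The output is within $\gamma$ of $\nu_j$ with probability at least $3/4$.*

*(b) Given the pilot, the expected number of calls for $c_j(i)$ in the last loop is at most $34G^2/\gamma^2$.*

*(c) $E[G^2]=O(J^2+\varepsilon+D_j^2)$.*

*Proof.* (a) The event $P_\ell<p_\ell$ requires both $mp_\ell>8(\ell+3)$ and $X_\ell<mp_\ell/2$. By the Chernoff bound, its probability is at most $\exp(-\ell-3)$. These probabilities sum to less than $1/8$.

Given the pilot, the records are independent and have mean $\nu_j-\bar c_j$. If $P_\ell\ge p_\ell$ for all $\ell$, their second moment is $\sum_\ell p_\ell/a_\ell\le2G$. Chebyshev's inequality then bounds the probability of an error above $\gamma$ by $1/8$.

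(b) Each pair causes such a call with probability at most $\sum_\ell4d_\ell a_\ell=2G$.

(c) Minkowski's inequality gives

$$\sqrt{E[G^2]}\le\sum_\ell\sqrt{d_\ell E[P_\ell]}\le\sum_\ell\sqrt{2d_\ell p_\ell}+\sqrt{8\varepsilon}\sum_\ell\sqrt{d_\ell(\ell+3)}.$$

The last series converges, and Lemma 3 bounds the other sum. ∎

### 4.3 Selecting a Configuration

We now run Median Elimination [3] with shared streams.

```
// Input:  Configurations C_1, ..., C_k, parameters ε and β
// Output: The selected configuration
Run the preprocessing of Section 4.1.   S := {1, ..., k}
for t = 1, 2, ... while |S| > 1 do
    γ_t := ε / (8 t²);   β_t := β / 2^(t+3)
    R_t := the least odd integer ≥ 8 ln(1/β_t)
    repeat R_t times
        Open a fresh stream. Run Algorithm 1 on it with accuracy γ_t
        for every j in S, sharing the stream's calls to C_1.
    Keep in S the ⌈|S|/2⌉ indices with the smallest median estimates.
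return the remaining index
```

Algorithm 2: Rank Sampling

**Accuracy:** Suppose $D\le\varepsilon/8$, and let $S_t$ be the set at the start of round $t$. Call a median *inaccurate* if it differs from $\nu_j$ by more than $\gamma_t$. By Lemma 4(a) and Hoeffding's inequality, each median is inaccurate with probability at most $\beta_t$.

Let $j^*$ minimize $\nu_j$ over $S_t$. By Markov's inequality, except with probability $3\beta_t$, the median of $j^*$ is accurate and fewer than half of all medians are inaccurate. This step needs no independence between configurations. Some accurate index $j$ then survives. If $j^*$ is dropped, this index satisfies $\nu_j\le\nu_{j^*}+2\gamma_t$.

Since $\sum_t2\gamma_t\le\varepsilon/2$, inequality (5) shows that the output has cost within $3\varepsilon/4$ of the optimum. By (3), the failure probability is at most $\beta/2+\sum_t3\beta_t<\beta$. Thus the procedure is valid.

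**Overhead:** First suppose $D\le\sqrt\varepsilon$. Consider one repetition in round $t$, and let $G_j$ be the value of $G$ for configuration $j$. The stream's shared calls number $O(t^4\varepsilon^{-2}\max_jG_j)$, and

$$t^4\max_jG_j\le t^{-3}+t^{11}\sum_{j\in S_t}G_j^2.$$

By Lemma 4(b) and $G_j^2\ge\varepsilon$, the remaining calls, including the pilots, number $O(t^4\varepsilon^{-2}E\sum_jG_j^2)$ in expectation.

We have $|S_t|\le4k2^{-t}$. The set $S_t$ may depend on the $D_j$, but the $D_j$ are independent of $D$, and the Cauchy–Schwarz inequality gives

$$E\sum_{j\in S_t}D_j^2\le\Big(|S_t|\sum_{j=1}^kE[D_j^4]\Big)^{1/2}\le2k2^{-t/2}\varepsilon.$$

By Lemma 4(c), a repetition therefore has expected cost

$$O\Big(\varepsilon^{-2}\big(t^{-3}+t^{11}2^{-t/2}k(J^2+\varepsilon)\big)\Big).$$

Multiplying by $R_t=O(t\ln(1/\beta))$ and summing over $t$ gives the bound of Theorem 1. That bound also covers the preprocessing.

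If $D>\sqrt\varepsilon$, the inequality $G\le4$ still limits the total to $O(k\varepsilon^{-2}\ln(1/\beta))$ calls. By (3), this case adds $O(k\varepsilon^{-1}\ln(1/\beta))$ to the expectation. This proves Theorem 1. ∎

## 5 Lower Bounds

We prove Theorem 2 using random tables generated from independent bits. Limits are taken as $N\to\infty$ with all other parameters fixed, and they are uniform over procedures. We may assume that no call is repeated. The following lemma is the standard change-of-measure argument, as in [6].

**Lemma 5.** *Let $P$ and $P'$ be product distributions on bits that a procedure reveals adaptively. Suppose that they agree outside a set $I$, and that each bit in $I$ has Kullback–Leibler divergence at most $\kappa$ from $P$ to $P'$. Suppose also that some event determined by the output has probability at most $1/2$ under $P$ and at least $1-5\beta/4$ under $P'$. Then the expected number of bits of $I$ revealed under $P$ is at least $\ln(1/\beta)/(8\kappa)$.*

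*Proof.* By the chain rule, the divergence between the transcripts is at most $\kappa$ times that expected number. By data processing, it is at least

$$\mathrm{kl}(\tfrac12,1-\tfrac{5\beta}4)\ge\tfrac12\ln\tfrac1{5\beta}\ge\tfrac18\ln\tfrac1\beta,$$

where $\mathrm{kl}$ is the divergence between Bernoulli distributions. ∎

We will use the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### 5.1 The Shared Cost

Under $P$, let $b_1,\dots,b_N$ be fair bits with average $\bar b$. Set

$$c_1(i)=b_i,\qquad c_j(i)=\tfrac14+\tfrac12b_i\quad(j\ge2).$$

All rankings coincide, so the table is $H$-stable. Also, $\mu_1-\mu_j=(\bar b-\frac12)/2$ for $j\ge2$.

Suppose that the procedure selects $C_1$ with probability at most $1/2$ under $P$. Let $P'$ give each bit mean $\frac12-4\varepsilon$. Under $P'$, with probability $1-o(1)$, only $C_1$ is a correct answer. A valid procedure thus selects it with probability at least $1-5\beta/4$ for large $N$. In the opposite case, use mean $\frac12+4\varepsilon$ and the event that $C_1$ is not selected.

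In both cases Lemma 5 applies with $\kappa=65\varepsilon^2$. The procedure therefore touches $\Omega(\varepsilon^{-2}\ln(1/\beta))$ distinct queries in expectation.

### 5.2 The Cost per Configuration

**Construction:** Give query $i$ the position $x_i=(i-\frac12)/N$. For $\ell\ge0$, define the band

$$A_\ell=\{i:\ d_\ell/8<|x_i-\tfrac12|\le d_\ell/4\}.$$

It contains a fraction $d_\ell/8+o(1)$ of the queries on each side of $\frac12$. Put $h_0=H(1)$ and $h_\ell=H(d_\ell)-H(d_{\ell-1})$ for $\ell\ge1$. These numbers are nonnegative and sum to 1, and only finitely many are nonzero. Let

$$q_\ell=\tfrac14\min\{1,h_\ell/d_\ell\}.$$

Under $P$, each entry $(i,j)$ is *flipped* independently. The probability is $q_\ell$ if $i\in A_\ell$, and 0 if $i$ lies in no band. Let $y_j(i)=1-x_i$ for a flipped entry, and $y_j(i)=x_i$ otherwise. The costs are

$$c_j(i)=\tfrac12\,y_j(i)+\tfrac12\,\mathbf 1\{y_j(i)>\tfrac12\}.$$

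**Stability:** Costs increase strictly with $y_j(i)$. Flip probabilities are symmetric about $\frac12$, so the expected empirical distribution of $y_j$ is that of the $x_i$. By Hoeffding's inequality and a union bound, the following hold except with probability exponentially small in $N$:

1. $|r_j(i)-y_j(i)|\le t_0/4$ for all $i,j$.
2. For all $\ell$, each configuration has at most $h_\ell N/2$ flipped entries in $A_\ell$.

Let $t>t_0$ and suppose $|r_j(i)-r_l(i)|>t$. By the first property, $|y_j(i)-y_l(i)|>t/2$. So $i$ is flipped in $C_j$ or $C_l$ and lies in a band with $d_\ell>t$. By the second property, the fraction of such queries is at most $\sum_{d_\ell>t}h_\ell\le H(t)$. For $t\le t_0$ we have $H(t)=1$. Hence the table is $H$-stable.

**Relating the bands to $J(H)$:** Put $A=\sum_\ell d_\ell\sqrt{q_\ell}$ and $g_\ell=\min\{d_\ell,h_\ell\}$, so that $2A=\sum_\ell\sqrt{d_\ell g_\ell}$. We have $\min\{d_\ell,H(d_\ell)\}\le\sum_{n\le\ell}g_n$. Since $\varphi_H$ is nonincreasing,

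$$J(H)\le\sum_{\ell\ge1}\sqrt{d_\ell\min\{d_\ell,H(d_\ell)\}}\le\sum_n\sqrt{g_n}\sum_{\ell\ge n}\sqrt{d_\ell}=(2+\sqrt2)\,2A\le7A.\tag{6}$$

**Changing one configuration:** Fix $j$, and let

$$\theta=\min\{32\varepsilon/A,\ \sqrt{8\varepsilon}\}\le1/4.$$

Suppose first that $C_j$ is selected with probability at most $1/2$ under $P$. Obtain $P'$ by changing only the entries $(i,j)$ with $x_i>\frac12$. For each of them, replace the flip probability $q$ by

$$q'=q+\theta\sqrt q+\theta^2\le7/16.$$

Flipping such an entry lowers its cost by at least $1/2$. The expectation of $\mu_j$ therefore falls by at least

$$\theta A/16+\theta^2/4-o(1)\ge2\varepsilon-o(1).$$

All configurations have the same expected average under $P$. So under $P'$, with probability $1-o(1)$, only $C_j$ is a correct answer.

If instead $C_j$ is selected with probability above $1/2$ under $P$, make the same change on the side $x_i<\frac12$. Then $C_j$ is an incorrect answer with probability $1-o(1)$ under $P'$.

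In both cases, $(\sqrt q+\theta)^2\le\frac43q'$ gives

$$\mathrm{kl}(q,q')\le\frac{\theta^2(\sqrt q+\theta)^2}{q'(1-q')}\le3\theta^2.$$

By Lemma 5 and (6), the expected number of calls to $C_j$ under $P$ is at least

$$\frac{\ln(1/\beta)}{24\theta^2}=\Omega\Big(\Big(\frac1\varepsilon+\frac{J(H)^2}{\varepsilon^2}\Big)\ln\frac1\beta\Big).\tag{7}$$

Now sum over $j$. Tables that are not $H$-stable contribute $o(1)$ to the expectation, because they are exponentially unlikely and cost at most $kN$ calls. Hence some $H$-stable table attains the summed bound up to a constant factor. Taking the larger of this bound and that of Section 5.1 proves Theorem 2. ∎

The bound (7) holds even if the costs under all other configurations are given for free. In particular, it applies to a tool that has already evaluated the whole workload under the current design.

### 5.3 Comparison to Paired Sampling

By Section 5.1, a valid procedure that evaluates each query it touches under all $k$ configurations needs $\Omega(k\varepsilon^{-2}\ln(1/\beta))$ calls, even when $J=0$. This covers any valid version of Delta Sampling without elimination.

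Now take the table of Section 5.1 with $\bar b=\frac12-4\varepsilon$. Configuration $C_1$ beats each other configuration by $2\varepsilon$, with paired variance close to $1/16$. The guarantee (1) is then of order $k/\varepsilon^2$. For fixed $\beta$, Rank Sampling finds $C_1$ with $O(\varepsilon^{-2}+k/\varepsilon)$ calls, a saving of order $\min\{k,1/\varepsilon\}$.

Paired variances can also be large between all pairs at once. Split the workload into $M=O(\log k)$ equal blocks $b=0,\dots,M-1$. Choose words $z_1,\dots,z_k\in\{0,1\}^M$ of weight $M/2$ at mutual distance at least $M/4$, for example at random. Let $c_j=(b+z_j(b)/2)/M$ on block $b$. Then $J=0$, but every paired variance is at least $1/(16M^2)$.

The guarantee (1) can be the better one when gaps are large, or when cost differences are nearly constant although ranks are unstable. Our optimality claim concerns the worst case for each profile.

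## 6 Rank Correlation Coefficients

**Corollary 6.** *Let $0<\eta\le1/2$, and consider the tables in which every two rankings $r_j,r_l$ satisfy a given condition from Table 1. For sufficiently large $N$, the optimal worst-case expected number of calls of a valid procedure on these tables is*

$$\Theta\big((\varepsilon^{-2}+k\varepsilon^{-1}+k\,v(\eta)\,\varepsilon^{-2})\ln(1/\beta)\big).$$

| Condition | $v(\eta)$ |
|---|---|
| No query moves more than $\eta N$ positions | $\eta^2$ |
| Spearman's $\rho\ge1-\eta$ | $\eta^{2/3}$ |
| Kendall's $\tau\ge1-\eta$ | $\eta\ln(1/\eta)$ |

Table 1: Rates for three measures of stability

*Proof.* Let $X=|r_j(i)-r_l(i)|$ for a uniform query, with tail function $H$. Then $E[X]=\int_0^1H(t)\,dt$ and $E[X^2]=\int_0^12tH(t)\,dt$. The definition of $\rho$ gives $6E[X^2]\le1-\rho\le8E[X^2]$. The Diaconis–Graham inequality [2] states that the total displacement $N^2E[X]$ lies between the number of discordant pairs and twice that number. It gives $2E[X]\le1-\tau\le8E[X]$.

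For the upper bounds, the first condition gives $J(H)\le\eta$. For every $w\in(0,1)$, the Cauchy–Schwarz inequality on $[w,1]$ gives

$$J(H)\le w+\sqrt{E[X^2]/w},\qquad J(H)\le w+\sqrt{E[X]\ln(1/w)}.$$

Take $w=\eta^{1/3}$ in the first inequality and $w=\eta^{1/2}$ in the second, and apply Theorem 1.

For the lower bounds, apply Theorem 2 to the following profiles.

- *Displacement.* Let $H$ be 1 on $(0,\eta]$ and 0 elsewhere. Then $J(H)=\eta$.
- *Spearman.* Let $w=(\eta/16)^{1/3}$. Let $H$ be 1 on $(0,w^2]$, $w$ on $(w^2,w]$, and 0 elsewhere. Stable tables have $E[X^2]\le2w^3=\eta/8$, and $J(H)=w$.
- *Kendall.* Choose $w\in(0,1)$ with $w^2(1+2\ln(1/w))=\eta/8$, and let $H(t)=\min\{1,w^2/t\}$. Stable tables have $E[X]\le\eta/8$, and $J(H)^2=w^2(1+\ln(1/w))^2\ge\frac\eta{32}\ln(1/\eta)$. ∎

## 7 Rankings Hidden by Ties

Breaking ties by ID can conceal stability. Suppose that each query has an unknown difficulty, and that $c_j(i)\in\{0,1\}$ indicates whether it exceeds a threshold belonging to $C_j$. All costs then follow one order. However, no single configuration reveals that order, and $J$ can be of constant size.

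We therefore define the *hidden instability*

$$J^*=\min_{r,\,r'_1,\dots,r'_k}\ \max_j\,J(H_{r,r'_j}).$$

Here $r$ is any ranking, and $r'_j$ sorts the queries by $c_j$ with ties broken in any way. We have $J^*\le J$, and $J^*=0$ in the example above.

**Theorem 7.** *Let $\Lambda=\ln(k/(\varepsilon\beta))$. There is a procedure that, on every table, estimates all $\mu_j$ simultaneously within $\varepsilon/3$ with probability at least $1-\beta$. Its expected number of calls is*

$$O\big(\Lambda^7(\varepsilon^{-2}+k\varepsilon^{-1}+k{J^*}^2\varepsilon^{-2})\big).$$

Selecting the smallest estimate gives a valid procedure. Since $J^*\le J$, Theorem 2 shows that for large $N$ this rate is optimal, up to powers of $\Lambda$, under any given positive bound on $J^*$.

As before, we may assume $N\ge16/\varepsilon$. Below, $K$ is a sufficiently large absolute constant, and *dyadic* means of the form $d_\ell$ with $\ell\ge0$.

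### 7.1 Predicting Costs from Other Configurations

**Preprocessing:** Compute each $\hat F_j$ from $\lceil K\Lambda/\varepsilon\rceil$ samples. Let $\mathcal E$ be the event that all of them have uniform error at most $\sqrt\varepsilon$. By the DKW inequality, $\Pr(\mathcal E)\ge1-\varepsilon$. We need this event only to bound the number of calls.

A *cut* is a point $z=(j,s)$, which we identify with the function $z(i)=\mathbf 1\{c_j(i)>s\}$. For dyadic $d$, partition $[0,1]$ into $1/d$ *windows* of length $d$. The cut $(j,s)$ belongs to the window containing $\hat F_j(s)$.

Let $w_*$ be the least dyadic number that is at least $\max\{2J^*,\sqrt\varepsilon\}$, or 1 if there is none. Then $w_*^2=O({J^*}^2+\varepsilon)$. The next lemma says that the cuts in one window nearly agree outside a small set of queries.

**Lemma 8.** *Assume $\mathcal E$. Let $W$ be a window of length $d$, and let $R\ge\max\{d,w_*\}$. There are a set $Q$ of at most $6RN$ queries and a function $b$ such that every cut $z$ in $W$ satisfies*

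$${\Pr}_i\big(i\notin Q,\ z(i)\ne b(i)\big)\le w_*^2/R.$$

*Proof.* If $R\ge1$, let $Q$ contain all queries. Otherwise $J^*<w_*\le R$. Fix rankings $r,r'_1,\dots,r'_k$ attaining $J^*$. Let $Q$ contain the queries for which $r(i)$ is within $2R$ of $W$. Their fraction is at most $5R+1/N\le6R$. Let $b(i)$ indicate whether $r(i)$ lies to the right of $W$.

For a cut $z=(j,s)$ in $W$, the number $F_j(s)$ is within $R$ of $W$. Equivalence (2) also holds for $r'_j$. Thus $i\notin Q$ and $z(i)\ne b(i)$ together imply $|r(i)-r'_j(i)|>R$. For $H=H_{r,r'_j}$, monotonicity gives $R\varphi_H(R)\le J^*<R$. Hence $\varphi_H(R)=\sqrt{H(R)/R}$, and $H(R)\le{J^*}^2/R$. ∎

**Predictors:** Let $U$ be a nonempty set of configurations, and let $w\in[\sqrt\varepsilon,1]$ be a dyadic guess for $w_*$. The *levels* are $x=1,\frac12,\dots,w^2$.

For a level $x>w^2$, use windows of length $d=\max\{x,w^2/x\}$. For each window, draw $d/x$ independent cuts uniformly from $U\times[0,1]$, conditioned on belonging to that window. Windows of probability zero are ignored. We call the drawn cuts *probes*.

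If all probes in the window of a cut $z$ agree on query $i$, let $f_x(i,z)$ be their common value. Otherwise let $f_x(i,z)=z(i)$, which requires a *private* call. At the last level, set $f_{w^2}(i,z)=z(i)$, which always requires a private call. Finally, set $f_2=0$.

**Lemma 9.** *At each level $x$:*

*(a) Evaluating all probes on one query takes at most $1/x$ calls.*

*(b) If $\mathcal E$ holds and $w\le w_*$, each cut requires a private call on at most a fraction $7w_*^2/x$ of the queries.*

*(c) If $\mathcal E$ holds and $w=w_*$, then $\Pr(f_x(i,z)\ne z(i))\le8x$. The probability is over the probes, a uniform query $i$, and a uniform cut $z\in U\times[0,1]$.*

*Proof.* All claims are immediate for $x=w^2$, so let $x>w^2$.

(a) There are $1/d$ windows with at most $d/x$ probes each.

(b) If $x\ge w$, each window has one probe, and no private call occurs. Otherwise apply Lemma 8 with $R=w_*^2/x\ge\max\{d,w_*\}$. The probes of a window disagree on a fraction at most $6R+(d/x)(w_*^2/R)=6R+d\le7R$ of the queries.

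(c) Condition on the window of $z$, and apply Lemma 8 with $R=d\ge w$. The cut $z$ and the $n=d/x$ probes are independent and identically distributed.

An error on query $i$ means that $z$ differs on $i$ from all $n$ probes. For $n\ge2$, at most one of $n+1$ bits can differ from all the others. By symmetry, an error on $i$ thus has probability at most $1/n$, and this bound is trivial for $n=1$. The queries in $Q$ contribute at most $6d/n=6x$.

An error outside $Q$ requires $z$ or the first probe to differ from $b$. These queries contribute at most $2w^2/d\le2x$. ∎

### 7.2 Testing and Combining the Predictors

Lemma 9(c) holds only on average over $U$, and only for the correct guess. Algorithm 3 therefore tests the predictors before using them. Its parameter $\lambda=O(\Lambda)$ is the current number of levels.

```
// Input:  Configurations C_1, ..., C_k, parameters ε and β
// Output: Estimates of μ_1, ..., μ_k
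Run the preprocessing of Section 7.1.   U := {1, ..., k}
for each dyadic w in [√ε, 1], in increasing order, do
    repeat the following phase ⌈KΛ⌉ times, stopping once U is empty
        Draw fresh probes for U and w.
        Evaluate ⌈KΛ/ε⌉ fresh test pairs under all configurations.
        j in U passes if, at every level x, f_x(i,(j,s)) differs from
        1{c_j(i) > s} on at most a fraction 16λx of the test pairs.
        for every level x do
            Draw T_x := ⌈K λ³ Λ x / ε²⌉ fresh pairs, common to all j.
            For each passing j, average f_x(i,(j,s)) - f_2x(i,(j,s))
            over these pairs, sharing the calls for the probes.
        Output the sum of these averages for each passing j.
        Remove the passing indices from U.
```

Algorithm 3: Estimation without a visible ranking

At $w=1$ the only predictor is exact, so every remaining configuration passes. The algorithm thus ends after $O(\Lambda^2)$ phases.

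**Accuracy:** Condition on everything up to and including the probes of a phase, and fix $j\in U$. The expectations of the level differences telescope to $\mu_j$.

Suppose that at some level $x$ the predictor errs for $j$ on more than a fraction $32\lambda x$ of all pairs. Since $x\ge\varepsilon$, the Chernoff bound shows that $j$ passes with probability at most $\exp(-4K\Lambda)$.

Otherwise each difference $f_x-f_{2x}$ takes values in $\{-1,0,1\}$ and has second moment at most $96\lambda x$. By Bernstein's inequality, its average has error above $\varepsilon/(3\lambda)$ with probability at most $2\exp(-K\Lambda/1800)$.

There are $O(k\Lambda^3)$ such failure events over the whole run. For large $K$ their total probability is at most $\beta$. Outside them, every output has error at most $\varepsilon/3$.

**Overhead:** Assume $\mathcal E$. By Lemma 9(a) and (b), a phase with $w\le w_*$ has expected cost

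$$O(k\Lambda/\varepsilon)+\sum_xT_x\cdot O\Big(\frac{1+kw_*^2}{x}\Big)=O\big(\Lambda^5\varepsilon^{-2}(1+kw_*^2)\big).$$

Summing over the $O(\Lambda^2)$ phases gives the bound of Theorem 7.

When $w=w_*$, Lemma 9(c) and Markov's inequality show that a uniform $j\in U$ fails the test at a given level with probability at most $1/(2\lambda)$. Each such phase therefore at least halves the expected size of $U$. The algorithm continues beyond $w_*$ with probability at most $k2^{-K\Lambda}\le\varepsilon$.

Finally, no pair needs more than $k$ calls, so every run makes $O(k\Lambda^6/\varepsilon^2)$ calls. The runs in which $\mathcal E$ fails or $w$ exceeds $w_*$ have probability at most $2\varepsilon$. They add $O(k\Lambda^6/\varepsilon)$ to the expectation. This proves Theorem 7. ∎

## 8 Conclusion and Outlook

For bounded costs and sufficiently large workloads, we determined up to a constant factor how much stable rankings can reduce the worst-case cost of configuration selection. At fixed confidence, after a shared expense of order $1/\varepsilon^2$, each configuration needs order $1/\varepsilon+J^2/\varepsilon^2$ calls. Hiding the ranking behind ties increases this by at most logarithmic factors.

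The results are theoretical: we have not tuned the constants or run experiments. For highly skewed costs, scaling by a single upper bound can make $\varepsilon$ very small, so a version that uses per-query bounds would be useful. It also remains open to find the optimal rate for every finite $N$, and to decide whether the extra logarithms in Theorem 7 are necessary.
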